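# ECME algorithms that converge at least as fast as EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ECME and multi-cycle ECM algorithms are designed to gain speed by using less missing data or more E-steps. We determine exactly when they are guaranteed not to lose speed. The results concern the local rate $r$ at a nondegenerate maximum, for algorithms that update the blocks of a partitioned parameter in a fixed order. Given the complete data information, ECME is at least as fast as EM for every pattern of missing information if and only if the blocks are orthogonal and at most 17 steps maximize the observed likelihood. Multi-cycle ECM is at least as fast as EM, or as ECM, for every pattern if and only if the blocks are orthogonal and there are at most 17 of them. The dimensions of the blocks play no role. For algorithms with $S\ge18$ cycles on orthogonal blocks, each cycle using no more missing data than EM, we find the sharp factor by which $r/(1-r)$ can exceed its value for EM. This factor also gives the sharp constant in the condition number bound for the Gauss–Seidel iteration with $S\ge18$ blocks.

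**Keywords:** EM algorithm, ECME algorithm, multi-cycle ECM, orthogonal parameters, Gauss–Seidel iteration, rate of convergence.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) (hereafter DLR) is slow when much of the information is missing. Several of its descendants update the parameter one block at a time. The ECM algorithm of Meng and Rubin (1993) does so by conditional maximization (CM-) steps, and its multi-cycle version repeats the E-step before each of them. The ECME algorithm of Liu and Rubin (1994) lets some CM-steps act on the observed likelihood itself. The SAGE algorithm of Fessler and Hero (1994) and the AECM algorithm of Meng and van Dyk (1997) give each step its own missing data. Behind these proposals lies the expectation that fresher E-steps and less missing data give faster convergence.

It is natural to ask when this expectation is justified. Meng (1994) showed by example that such intuitions can fail. Sexton and Swensen (1999) (hereafter SS) proved that ECM has the rate of EM when the blocks are orthogonal in the complete data information. For ECME they found a negative binomial example that is much slower than EM before the parameters are orthogonalized, and faster afterwards. They pointed out that orthogonality does not carry over to the observed likelihood, and did not prove a comparison for ECME.

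We show that orthogonality is necessary for a general guarantee, and that it is sufficient only up to a definite number of steps. *ECME is locally at least as fast as EM for every pattern of missing information if and only if the blocks are orthogonal and at most 17 steps act on the observed likelihood.* Multi-cycle ECM has the same threshold.

The number 17 comes from a sharp inequality. Put

$$K_S=\max\left\{1,\ \frac{4+\big(\cot\frac{\pi}{S}+\cot\frac{2\pi}{S}\big)^2}{4S}\right\}.\tag{1}$$

If an algorithm has $S$ cycles on orthogonal blocks, and no cycle uses more missing data than EM, then its rate $r$ satisfies

$$\frac r{1-r}\le K_S\,\frac{r_{EM}}{1-r_{EM}}.$$

No smaller constant is possible. We have $K_S=1$ exactly when $S\le17$, while $K_{18}\approx1.04$, $K_{100}\approx5.70$ and $K_S\sim 9S/(16\pi^2)$.

The closest earlier results concern the Gauss–Seidel iteration. Stein and Rosenberg (1948) compared sequential and simultaneous updating under sign conditions, which information matrices need not satisfy. Without such conditions, Oswald (1994) found a logarithmic dependence on the number of steps. For $S$ scalar blocks, equal diagonal elements and condition number $\kappa$, Sun and Ye (2021) showed that the speed is at least of order $1/(S\kappa)$, and gave an example with speed about $2\pi^2/(S\kappa)$. Bounds on the order of magnitude do not decide whether one algorithm dominates another. Their example also turns out not to be the worst one.

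Section 2 defines the algorithms and their rates. The inequality is proved in Section 3, and the examples of Section 4 show that it is sharp. Section 5 gives the characterizations for ECME and multi-cycle ECM, and Section 6 closes with some remarks.

## 2 Background material

### 2.1 The algorithms

Let the parameter $\lambda\in\mathbb R^p$ be partitioned into blocks $\lambda_1,\dots,\lambda_S$ of any dimensions. Write $Y_{OBS}$ and $Y_{COM}$ for the observed and complete data, and $L_{OBS}$ and $L_{COM}$ for their log-likelihoods. An E-step at $\lambda'$ computes
$$Q(\lambda|\lambda')=E\big(L_{COM}(\lambda)\mid Y_{OBS};\lambda'\big).$$
EM maximizes $Q$ over all of $\lambda$. We call the maximization of $Q$ over one block a *Q-step*, and the maximization of $L_{OBS}$ over one block an *L-step*. The algorithms below visit the blocks in order.

- An ECM iteration is an E-step followed by $S$ Q-steps.
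- Multi-cycle ECM has an E-step before every Q-step.
- An ECME iteration is an E-step, then $S-m$ Q-steps, and then $m$ L-steps, where $0\le m\le S$.

More generally, a *cycle* for block $j$ uses augmented data $Y_j$, where $Y_{OBS}$ is a function of $Y_j$ and $Y_j$ is a function of $Y_{COM}$. It consists of an E-step for $Y_j$ at the current parameter and a maximization over $\lambda_j$. The choice $Y_j=Y_{OBS}$ gives an L-step.

### 2.2 The rate of convergence

We make the usual smoothness assumptions (Meng, 1994) at an interior maximum $\lambda^*$, and assume that the observed information $I_{OBS}$ is positive definite there. Let $I_{COM}$ be minus the Hessian of $Q(\cdot|\lambda^*)$ at $\lambda^*$. In the positive semidefinite order,
$$0<I_{OBS}\le I_{COM}.$$
Given $I_{COM}$, we call any such $I_{OBS}$ a *pattern*. Every pattern occurs in a normal linear model: observe $U\sim N(\lambda,I_{OBS}^{-1})$, and let an independent $V\sim N((I_{COM}-I_{OBS})^{1/2}\lambda,I)$ be missing. The blocks are *orthogonal* if $I_{COM}$ is block diagonal.

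The matrix rate $DM$ is the Jacobian of one iteration at $\lambda^*$, acting on column vectors. The rate $r$ is its spectral radius and the speed is $1-r$. We measure slowness by
$$T(r)=r/(1-r)=r+r^2+\cdots.$$
DLR showed that $DM^{EM}=I-I_{COM}^{-1}I_{OBS}$. Thus $1-r_{EM}$ is the largest $s$ for which $sI_{COM}\le I_{OBS}$.

Write $B=I_{OBS}$. Define the information matrix of $Y_j$ in the same way as $I_{COM}$, and let $A_j$ be its $j$-th diagonal block. The missing information principle, applied to both augmentations, gives

$$B_{jj}\le A_j\le (I_{COM})_{jj}.\tag{2}$$

To first order, cycle $j$ replaces block $j$ of the error $\eta=\lambda-\lambda^*$ by $\eta_j-A_j^{-1}(B\eta)_j$; see Fessler and Hero (1994) or Meng and van Dyk (1997). Composing the cycles gives

$$DM=I-M^{-1}B,\qquad M=A+L,\tag{3}$$

where $A=\operatorname{diag}(A_1,\dots,A_S)$ and $L$ is the strictly block lower triangular part of $B$. By an *$S$-cycle algorithm* we mean any algorithm satisfying (2) and (3).

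ECM and ECME also have $DM=I-M^{-1}B$ with $M$ block lower triangular (Meng, 1994; Liu and Rubin, 1994). On and below the diagonal, block row $j$ of $M$ is taken from $I_{COM}$ for a Q-step and from $I_{OBS}$ for an L-step. With orthogonal blocks, the Q-steps therefore act as a single cycle on the union of their blocks. For $m=0$ this is the result of SS for a partitioned parameter.

## 3 Main result

We shall bound $r$ by enclosing a numerical range in a disc. The tangents of this disc are described by two numbers $a,b>0$, and throughout we put

$$u=\tfrac12(a^{-1}-a),\qquad v=\tfrac12(b^{-1}-b).$$

Thus $u\ge0$ exactly when $a\le1$. For real $\alpha$ and $\mu>0$, the arithmetic–geometric mean inequality gives

$$\alpha-\mu u\le \frac a2\Big(\mu+\frac{\alpha^2}{\mu}\Big).\tag{4}$$

For Hermitian $X$, let $\operatorname{tr}X_+$ be the sum of its positive eigenvalues. It is the maximum of $\operatorname{tr}(CX)$ over $0\le C\le I$, and is therefore subadditive.

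We begin with a family of $S\times S$ matrices. Let $w_1,\dots,w_S$ be positive weights with sum 1, and let $u_1,\dots,u_S\ge0$. Put $h=(\sqrt{w_1},\dots,\sqrt{w_S})^T$ and $\Pi=I-hh^T$, and define

$$J_{jl}=i\operatorname{sign}(j-l)\,h_jh_l,\qquad W=\operatorname{diag}(u_jw_j),\qquad X=J-W-v\,hh^T,$$

$$\Theta(\xi)=\sum_{j=1}^S\arctan\frac{w_j}{\xi+u_jw_j},\qquad \xi>0.$$

The matrix $J$ and its cotangent spectrum for equal weights are familiar from the theory of triangular truncation; see Gohberg and Krein (1970) and Mathias (1993). Here we need to keep track of the two additional terms in $X$.

**Observation 1** *(i) For $\xi>0$, the number of eigenvalues of $X$ in $[\xi,\infty)$ is $\lfloor(\Theta(\xi)+\psi)/\pi\rfloor$, where $\psi=\operatorname{arccot}v\in(0,\pi)$.*

*(ii) Every positive eigenvalue $\xi$ of $\Pi X\Pi$ is simple and satisfies $\Theta(\xi)=n\pi$ for an integer $n\ge1$.*

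*Proof:* Consider the equation $Xy=\xi y+ch$ with $\xi>0$. Put
$$\sigma_j=\sum_{l\le j}h_ly_l,\qquad \gamma_j=\sigma_j-\frac{(i+v)\sigma_S+c}{2i},\qquad j=0,\dots,S.$$
Since $(Jy)_j=ih_j(\sigma_{j-1}+\sigma_j-\sigma_S)$, row $j$ of the equation reads
$$i(\gamma_{j-1}+\gamma_j)=(u_j+\xi/w_j)(\gamma_j-\gamma_{j-1}).$$
Equivalently, $\gamma_j=e^{2i\phi_j}\gamma_{j-1}$, where $\phi_j$ is the $j$-th term of $\Theta(\xi)$. As $h_jy_j=\gamma_j-\gamma_{j-1}$, the vector $y$ is $\gamma_0$ times a vector depending only on $\xi$. This proves simplicity of the positive eigenvalues in both parts. It also shows that $\gamma_0\ne0$ when $y\neq0$.

In (i) we have $c=0$, so $\gamma_0=-\sigma_S(1-iv)/2$ and $\gamma_S=\sigma_S(1+iv)/2$. Hence $\gamma_S/\gamma_0=e^{-2i\psi}$, and $\Theta(\xi)+\psi$ is a multiple of $\pi$. Conversely, if it is such a multiple, the recursion started at $\gamma_0=-(1-iv)/2$ produces an eigenvector with $\sigma_S=1$. The count follows because $\Theta$ decreases strictly to zero.

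In (ii) we have $\sigma_S=h^Ty=0$. Hence $\gamma_S=\gamma_0$, and $e^{2i\Theta(\xi)}=1$. ∎

**Observation 2** *(i) If $u_j$ is constant on a set of indices, replacing the weights in that set by their average does not decrease $\operatorname{tr}X_+$.*

*(ii) If $|\Pi Wh|^2\le1/6$, then $\operatorname{tr}X_+\le\operatorname{tr}(\Pi X\Pi)_++b$.*

*Proof:* (i) The function $w\mapsto\arctan\{w/(\xi+u_jw)\}$ is concave on $[0,\infty)$. Averaging therefore does not decrease $\Theta(\xi)$ for any $\xi$. Now $\operatorname{tr}X_+$ is the integral over $\xi>0$ of the count in Observation 1(i).

(ii) Put $g=\Pi Xh=Jh-\Pi Wh$ and $d=h^TXh$, so that $d\le-v$. With $s_j=w_1+\dots+w_j$, Jensen's inequality gives
$$|Jh|^2=\sum_jw_j(s_{j-1}+s_j-1)^2\le\int_0^1(2s-1)^2\,ds=\tfrac13.$$
Since $Jh$ is imaginary and $\Pi Wh$ is real, $|g|^2\le1/2$. The matrix
$$X-\Pi X\Pi=gh^T+hg^*+d\,hh^T$$
has at most one positive eigenvalue, which is a root of $P(\xi)=\xi^2-d\xi-|g|^2$. We have $P(0)\le0$ and $P(b)\ge b^2+vb-\frac12=b^2/2>0$. So this eigenvalue is less than $b$, and subadditivity finishes the proof. ∎

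Next let $C$ be a Hermitian matrix of any size with $0\le C\le I$. Let $x=x_1+\dots+x_S$ be a unit vector whose terms are mutually orthogonal and may be zero. Put

$$w_j=|x_j|^2,\quad \delta_j=x_j^*Cx_j,\quad \delta=\sum_j\delta_j,\quad \beta=x^*Cx,\quad q=2\operatorname{Im}\sum_{j>l}x_j^*Cx_l.\tag{5}$$

Note that $0\le\delta_j\le w_j$.

**Observation 3** *For $0<a\le1$ and $b>0$,*
$$|q|\le u\delta+v\beta+F_S(u)+b,\qquad\text{where}\quad F_S(u)=\frac1S\sum_{n=1}^{S-1}\Big(\cot\frac{n\pi}S-u\Big)_+ .$$

*Proof:* Write $x_j=h_jy_j$ with orthonormal $y_j$, enlarging the space and extending $C$ by zero if necessary. The matrix $\hat C=(y_j^*Cy_l)$ lies between $0$ and $I$, and
$$q=\operatorname{tr}(\hat CJ),\qquad \delta_j=w_j\hat C_{jj},\qquad\beta=h^T\hat Ch.$$
By continuity in $h$ we may assume that the weights are positive. Replacing $\hat C$ by its complex conjugate changes only the sign of $q$. Hence, for any $u_j\ge0$,

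$$|q|-\sum_ju_j\delta_j-v\beta\le\operatorname{tr}X_+.\tag{6}$$

Take all $u_j=u$. By Observation 2(i) it is enough to bound the right side for $w_j=1/S$. Then $\Pi Wh=0$, so Observation 2(ii) applies. Finally, $\Theta(\xi)=n\pi$ now implies $n<S/2$ and $\xi=(\cot(n\pi/S)-u)/S$. By Observation 1(ii), $\operatorname{tr}(\Pi X\Pi)_+\le F_S(u)$. ∎

**Observation 4** *We have $K_S=1$ for $S\le17$ and $K_S>1$ for $S\ge18$. If $S\ge17$ and $0<a\le1$, then $F_S(u)\le K_Sa$.*

Here and below, $K_1$ and $K_2$, for which (1) is undefined, are taken to be 1.

*Proof:* Put $\varepsilon=\pi/S$, $c_k=\sum_{n\le k}\cot n\varepsilon$ and $f(k)=k+c_k^2/k$. The second entry in (1) is $f(2)/(2S)$. The Laurent series of the cotangent gives
$$\cot\theta\le\frac1\theta-\frac\theta3\quad(0<\theta<\pi),\qquad \cot\theta\ge\frac1\theta-\frac\theta3-\frac{\theta^3}{27}\quad(0<\theta\le1).$$
For $3\le S\le17$ we have $0\le c_2\le S\{3/(2\pi)-\pi/S^2\}<8S/17$. Thus $f(2)<2+32S^2/289$, which is at most $2S$ in this range.

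Now let $S\ge17$, so that $\varepsilon^2<0.0342$. From $\varepsilon c_2\ge\frac32-\varepsilon^2-\frac13\varepsilon^4$ we get

$$\varepsilon^2f(2)\ge\tfrac98+\tfrac12\varepsilon^2.\tag{7}$$

In particular $f(2)/(2S)>9S/(16\pi^2)>1$ for $S\ge18$.

Either $F_S(u)=0$, or $F_S(u)=(c_k-ku)/S$ for some $1\le k\le S/2$. By (4) the latter is at most $af(k)/(2S)$. It remains to show that $f(k)\le f(2)$. For $k=1$ we have $\varepsilon^2f(1)=\varepsilon^2/\sin^2\varepsilon<1.02$. For $3\le k\le S/2$, with $H_k=\sum_{n\le k}1/n$,
$$\varepsilon^2f(k)\le\frac{H_k^2}k+\varepsilon^2\Big[k-\frac{(k+1)H_k}3+\frac{\varepsilon^2k(k+1)^2}{36}\Big].$$
For $k=3$ this is at most $\frac{121}{108}+0.602\,\varepsilon^2$, which is less than the right side of (7).

For $k\ge4$ we use $\varepsilon(k+1)\le\pi/2+\pi/17$ to bound the bracket by $1.086k-(k+1)H_k/3$. This is below $0.88$ at $k=4$, and its later increments $1.086-(1+H_{k+1})/3$ are negative. Also $H_k^2/k$ decreases for $k\ge4$, because $H_k>2$. Hence $\varepsilon^2f(k)\le\frac{625}{576}+0.88\,\varepsilon^2<\frac98$. ∎

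We now return to (3). Suppose that $I\le B\le(1+\tau)I$ and $B_{jj}\le A_j\le(1+\tau)I$, with $\tau>0$. Put $C=(B-I)/\tau$. For a unit vector $x\in\mathbb C^p$, let $x_j$ be $x$ with all blocks but the $j$-th set to zero, and use the notation (5). Define $e_j$ by
$$x_j^*(2A-B)x_j=w_j+\tau e_j,$$
and put $e=\sum_je_j$. Then

$$\delta_j\le e_j\le2w_j-\delta_j.\tag{8}$$

Equality holds on the left if $A_j=B_{jj}$, and on the right if $A_j=(1+\tau)I$. Let $\|\cdot\|$ be the operator norm for the inner product $y^*Bx$.

**Observation 5** *Let $K\ge1$, and suppose that for all unit vectors $x$ and all $a,b>0$,*

$$|q|\le ue+v\beta+K(a+b).\tag{9}$$

*Define $\rho$ by $T(\rho)=K\tau$. Then $r\le\rho$, and $\|DM^t\|\le2\rho^t$ for all $t\ge1$. Moreover, (9) holds for all $a$ if it holds for $a\le1$ with $\min(e,2-e)$ in place of $e$.*

*Proof:* Put $Z=2B^{-1}M-I$, so that $DM=(Z-I)(Z+I)^{-1}$. In the inner product given by $B$, the numerical range of $Z$ consists of the points
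$$\zeta=\frac{x^*(2M-B)x}{x^*Bx}=\frac{1+\tau e+i\tau q}{1+\tau\beta}.$$
Let $R=(1+\rho)/(1-\rho)=1+2K\tau$. The set where $|\zeta-1|\le\rho|\zeta+1|$ is the closed disc with diameter $[1/R,R]$. Its upper tangent of slope $u$ has intercept
$$\tfrac12(R-R^{-1})\sqrt{1+u^2}-\tfrac12(R+R^{-1})u=\tfrac12\big(Ra-(Ra)^{-1}\big).$$
So $\zeta$ lies in the disc if $|\operatorname{Im}\zeta|\le u\operatorname{Re}\zeta+v$ whenever $ab=1/R$. For such $a$ and $b$ we have $u+v=\frac12(a+b)(R-1)=K\tau(a+b)$. The required inequality is therefore exactly (9).

The numerical range contains the eigenvalues, so $r\le\rho$. By Okubo and Ando (1975), a matrix with numerical radius at most 1 is similar to a contraction through a similarity with condition number at most 2. Together with von Neumann's inequality, this gives $\|\varphi(Z)\|\le2\max|\varphi|$ for any rational $\varphi$ without poles in a closed disc containing the numerical range, the maximum being over that disc. Take $\varphi(\zeta)=\{(\zeta-1)/(\zeta+1)\}^t$.

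For the last assertion let $a>1$. The hypothesis at $1/a$ gives
$$|q|\le-u(2-e)+v\beta+K(a^{-1}+b).$$
Since $-2u=a-a^{-1}\le K(a-a^{-1})$, this implies (9). ∎

These observations combine to give the comparison with EM.

**Proposition 1** *Let $DM$ be given by (3). Suppose that $G$ is block diagonal and positive definite, and that*
$$G\le I_{OBS}\le\kappa G,\qquad (I_{OBS})_{jj}\le A_j\le\kappa G_{jj}.$$
*Define $\rho$ by $T(\rho)=K_S(\kappa-1)$. Then $r\le\rho$, and $\|DM^t\|\le2\rho^t$ for all $t\geq1$.*

*In particular, every $S$-cycle algorithm on orthogonal blocks satisfies*

$$T(r)\le K_S\,T(r_{EM})\tag{10}$$

*for every pattern, and $r\le r_{EM}$ if $S\le17$.*

*Proof:* A linear change of parameters within each block makes $G=I$. If $\kappa=1$, then $DM=0$. Otherwise take $\tau=\kappa-1$. By (8), $\min(e,2-e)\ge\delta$. Observations 3 and 4 give
$$|q|\le u\delta+v\beta+K_S(a+b)\qquad(a\le1),$$
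where for $S<17$ we first append zero vectors $x_j$ to make 17 terms. Observation 5 now applies.

For (10), take $G=(1-r_{EM})I_{COM}$ and $\kappa=1/(1-r_{EM})$, and use (2). ∎

Multi-cycle ECM obeys a much smaller bound when $S$ is large.

**Proposition 2** *For multi-cycle ECM on $S$ orthogonal blocks, (10) also holds with $1+(1+\log S)^2/(2\pi^2)$ in place of $K_S$.*

*Proof:* Normalize as in the proof of (10). Then $e=2-\delta\in[1,2]$. Observation 3 with $a=1$ gives $|q|\le v\beta+F+b$, where $F=F_S(0)\le(1+\log S)/\pi$. By (4), for every $a>0$,
$$F-ue\le \tfrac a2(e+F^2/e)\le a(1+F^2/2).$$
Thus (9) holds with $K=1+F^2/2$. ∎

## 4 Examples

Example 1 shows that Proposition 1 is sharp, and that Proposition 2 is sharp as $S\to\infty$. Example 2 shows what goes wrong without orthogonality. Example 3 treats approximate orthogonality.

**Example 1: Normal means with incompletely reported data.**

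Fix $1\le k<S$ and put $\omega=e^{2\pi i/S}$. For $n=0,\dots,k$, let $f_n\in\mathbb C^S$ have entries
$$\exp\{2\pi i\,(n-\tfrac{k+1}2)\,j/S\},\qquad j=1,\dots,S.$$
These vectors are orthogonal, and $\bar f_n=f_{k+1-n}$ for $1\le n\le k$. Hence $C=S^{-1}\sum_{n=1}^kf_nf_n^*$ is a real orthogonal projection, with diagonal elements $k/S$ and with $Cf_0=0$.

Let the complete data be independent variables
$$U_j\sim N(\lambda_j,1/s),\qquad V_j\sim N(\lambda_j,1/(1-s)),\qquad j=1,\dots,S,$$
where $0<s<1$. Suppose that only $U$ and $CV$ are observed. Then
$$I_{COM}=I,\qquad B=sI+(1-s)C,\qquad r_{EM}=1-s.$$

For $k=2$, observing $CV$ means observing $\sum V_j\cos(\pi j/S)$ and $\sum V_j\sin(\pi j/S)$. Such equally spaced directions in the plane were used in examples for the Kaczmarz iteration by Oswald and Zhou (2017). For $k=1$, $B$ is a multiple of the matrix of Sun and Ye (2021).

Let $C_0$ be the lower triangular part of $C$, including the diagonal. Summing a geometric series gives
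$$C_0f_0=\frac1S\sum_{n=1}^k\frac{f_0-f_n}{1-\omega^n}.$$
With $c_k=\sum_{n\le k}\cot(n\pi/S)$ as before, it follows that
$$(I-C)C_0f_0=zf_0,\qquad z=\frac{k+ic_k}{2S}.$$

Let $s\to0$, so that $sB^{-1}\to I-C$. For ECME with $S$ L-steps we have $M\to C_0$. For multi-cycle ECM we have $M\to C_0+(1-k/S)I$. Thus $sB^{-1}M$ has an eigenvalue tending to $\zeta$, where $\zeta=z$ in the first case and $\zeta=1-\bar z$ in the second. Consequently $DM$ has an eigenvalue of modulus $1-s\operatorname{Re}(1/\zeta)+o(s)$, and

$$\liminf_{s\to0}\frac{T(r)}{T(r_{EM})}\ge\frac{|\zeta|^2}{\operatorname{Re}\zeta}.\tag{11}$$

Take $k=2$ and $S\ge18$. For $\zeta=z$ the right side is $K_S>1$, so the constant in (10) cannot be reduced. The inequality $|\zeta|^2>\operatorname{Re}\zeta$ says that $\zeta$ lies outside the disc with diameter $[0,1]$. This disc is invariant under $\zeta\mapsto1-\bar\zeta$. Hence multi-cycle ECM is also slower than EM in this model when $s$ is small.

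For $S\le17$ the constant $K_S=1$ is attained by multi-cycle ECM with $I_{OBS}=sI_{COM}$.

Next take $k=S-\lfloor S/\log S\rfloor$ and let $S\to\infty$. Then $c_k=c_{S-k-1}\sim(S/\pi)\log S$ and $\operatorname{Re}(1-\bar z)\to\frac12$. For multi-cycle ECM the right side of (11) is then asymptotic to $(\log S)^2/(2\pi^2)$, which matches Proposition 2.

These examples can be placed on any $S$ blocks of any orthogonal partition. Normalize $I_{COM}$ to the identity, use one coordinate from each chosen block, and let no information be missing on the other coordinates. Then $DM$ is the direct sum of the matrix above and zero.

**Example 2: Blocks that are not orthogonal.**

Let $D$ be the block diagonal part of $I_{COM}$, and suppose that $D\ne I_{COM}$. Let $M_0$ be the block lower triangular part of $I_{COM}$, including $D$.

First take $I_{OBS}=(1-\varepsilon)I_{COM}$, so that $r_{EM}=\varepsilon$. As $\varepsilon\to0$, the matrix rates of multi-cycle ECM and of every ECME algorithm tend to $I-M_0^{-1}I_{COM}$. By the strict form of Fischer's inequality,
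$$\det(M_0^{-1}I_{COM})=\det I_{COM}/\det D<1.$$
The limit therefore has a nonzero eigenvalue, and all these algorithms are slower than EM for small $\varepsilon$. This is the effect that SS anticipated for ECME when little data is missing.

Next we compare multi-cycle ECM with ECM. The matrix $I_{COM}-D$ is nonzero and has trace zero, so there is a real $x$ with $x^TI_{COM}x<x^TDx$. For $0<\varepsilon<1$ define a pattern by
$$B^{-1}=\varepsilon^{-1}I_{COM}^{-1}+\varepsilon^{-2}xx^T,$$
and let $\varepsilon\to0$. Then $B\to0$ and $M\to\bar M$, where $\bar M=M_0$ for ECM and $\bar M=D$ for multi-cycle ECM. Also $\varepsilon^2B^{-1}M\to xx^T\bar M$.

So one eigenvalue $\mu$ of $M^{-1}B$ is asymptotic to $\varepsilon^2/x^T\bar Mx$, and the others satisfy $|\mu|/\varepsilon^2\to\infty$. All of them tend to zero. They also satisfy $\operatorname{Re}\mu\ge c|\mu|$ for a fixed $c>0$, because $1/\mu=y^*My/y^*By$ for an eigenvector $y$, and $\bar M$ has a positive definite symmetric part. Since $1-|1-\mu|^2=2\operatorname{Re}\mu-|\mu|^2$, the speed is asymptotic to $\varepsilon^2/x^T\bar Mx$. Finally,
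$$x^TM_0x=\tfrac12x^T(I_{COM}+D)x<x^TDx.$$
Thus the extra E-steps make the algorithm slower for small $\varepsilon$.

**Example 3: Approximately orthogonal blocks.**

With $D$ as above, let $\nu_1\le1\le\nu_2$ be the extreme eigenvalues of $D^{-1}I_{COM}$. Proposition 1 applies with $G=(1-r_{EM})\nu_1D$ and $\kappa G=\nu_2D$. For every $S$-cycle algorithm with $S\le17$ it gives
$$1-r\ge\frac{\nu_1}{\nu_2}\,(1-r_{EM}).$$

Suppose that $I_{COM}$, divided by the sample size, converges in probability to a positive definite block diagonal matrix. Then $\nu_1/\nu_2\to1$ in probability, and $r\le r_{EM}+o_P(1)$. The orthogonalized negative binomial algorithm of SS has one Q-step and one L-step. Under this assumption it is therefore no slower than EM in large samples, however the censoring correlates the two estimators.

## 5 Implications for ECME and multi-cycle ECM

On orthogonal blocks, an ECME algorithm with $m$ L-steps has at most $m+1$ cycles. Proposition 1 covers $m\le16$, and Example 1 covers $m\ge18$. Seventeen L-steps preceded by Q-steps need one more estimate.

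**Observation 6** *In the notation (5), let $S=18$ and fix an index $l$. For $0<a\le1$ and $b>0$,*
$$|q|\le u(\delta-\delta_l+w_l)+v\beta+a+b.$$

*Proof:* Put $w=w_l$ and
$$\Lambda(u)=17\{|q|-u(\delta-\delta_l+w)-v\beta-b\}.$$
This function is affine and nonincreasing in $u$, and we must show that $\Lambda(u)\le17a$. We first establish the bounds in Table 1.

**Table 1:** Upper bounds for $\Lambda$.

| $u$ | 0 | 1 | 1.35 | 1.75 | 2.2 | 5.7 |
|---|---|---|---|---|---|---|
| bound | 12.57 | 6.94 | 5.53 | 4.47 | 3.54 | 0 |

Since $\delta_l\le w$, Observation 3 gives $\Lambda(u)\le17F_{18}(u)$. This proves the entries at $0$, $1$ and $5.7$.

For the other three entries, use (6) with $u_l=0$ and $u_j=u$ for $j\ne l$. As before we may assume positive weights. By Observation 2(i), in bounding $\operatorname{tr}X_+$ we may take $w_j=(1-w)/17$ for $j\neq l$. Then $|\Pi Wh|^2\le(2.2/17)^2<1/6$, and Observation 2(ii) gives

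$$\Lambda(u)\le17\operatorname{tr}(\Pi X\Pi)_+-17uw.\tag{12}$$

Let $\xi$ be a positive eigenvalue of $\Pi X\Pi$, with $\Theta(\xi)=n\pi$. There is at most one for each $n$. Put $y=17\xi$ and $\theta=\arctan(w/\xi)\in(0,\pi/2)$. Then $(n\pi-\theta)/17$ lies in $(0,\pi/2)$, and
$$y\le\frac y{1-w}=\cot\frac{n\pi-\theta}{17}-u.$$
Since $\cot(7\pi/34)<1.33<u$, only $n\le3$ can occur.

By concavity, $\sin\frac{n\pi-\theta}{17}\ge(1-\frac\theta\pi)\sin\frac{n\pi}{17}$. Also $\theta\cot\theta\le1-\theta^2/3\le1.1(1-\theta/\pi)$. Therefore
$$\cot\frac{n\pi-\theta}{17}-\cot\frac{n\pi}{17}=\frac{\sin(\theta/17)}{\sin\frac{n\pi-\theta}{17}\,\sin\frac{n\pi}{17}}\le\frac{1.1\tan\theta}{17\sin^2\frac{n\pi}{17}}=\frac{1.1\,w}{y\sin^2\frac{n\pi}{17}}.$$
Rounding upwards, we obtain $y\le d_n-u+E_nw/y$, where
$$(d_1,d_2,d_3)=(5.35,\ 2.582,\ 1.616),\qquad(E_1,E_2,E_3)=(32.6,\ 8.44,\ 3.97).$$
For any $p_n>0$ it follows that
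$$y\le\frac{E_nw}{p_n}+\frac{y(p_n+d_n-u-y)}{p_n}\le\frac{E_nw}{p_n}+\frac{(p_n+d_n-u)^2}{4p_n}.$$
Sum the last bound over $n=1,2,3$, with the choices in Table 2.

**Table 2:** Choices of $p_n$, with the sums rounded upwards.

| $u$ | $(p_1,p_2,p_3)$ | $\sum E_n/p_n$ | $17u$ | $\sum(p_n+d_n-u)^2/(4p_n)$ |
|---|---|---|---|---|
| 1.35 | (4.3, 1.35, 0.44) | 22.86 | 22.95 | 5.53 |
| 1.75 | (3.9, 0.95, 0.32) | 29.65 | 29.75 | 4.47 |
| 2.2 | (3.2, 0.42, 0.58) | 37.13 | 37.40 | 3.54 |

In each row $\sum E_n/p_n\le17u$, so (12) gives the remaining entries of Table 1.

Between consecutive points of Table 1, $\Lambda$ lies below the chord $\alpha-\mu u$ that joins them. For the five chords, $\mu+\alpha^2/\mu$ is at most
$$33.70,\quad33.90,\quad33.96,\quad33.71,\quad33.88.$$
All are less than 34, so (4) gives $\Lambda(u)\le17a$ on $[0,5.7]$. For $u\ge5.7$ we have $\Lambda(u)\le0$. ∎

**Proposition 3** *Fix $I_{COM}$, a partition of the parameter, and an ECME algorithm with $m$ L-steps and any number of Q-steps. Then $r_{ECME}\le r_{EM}$ for every pattern if and only if the blocks are orthogonal and $m\le17$.*

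*For orthogonal blocks and $m\ge18$, the supremum of $T(r_{ECME})/T(r_{EM})$ over patterns with $r_{EM}>0$ lies in $[K_m,K_{m+1}]$. It equals $K_m$ if there are no Q-steps.*

*Proof:* Example 2 shows that orthogonality is necessary. Assume it, and merge the Q-steps, if any, into one cycle. For $m\ge18$, Example 1 placed on the blocks of the L-steps gives the lower bound $K_m>1$. Proposition 1 gives the upper bounds. It also gives $r_{ECME}\le r_{EM}$ when there are at most 17 cycles.

There remains the case of one cycle of Q-steps followed by 17 L-steps. Normalize as in the proof of (10). The equality cases of (8) give $e_1=2w_1-\delta_1\ge w_1$ and $2w_2-e_2=2w_2-\delta_2\ge w_2$. Using (8) for the other indices,
$$e\ge\delta-\delta_1+w_1,\qquad2-e\ge\delta-\delta_2+w_2.$$
Observation 6, with $l=1$ and $l=2$, now verifies the hypothesis of Observation 5 with $K=1$. ∎

The same results settle when additional E-steps are guaranteed to do no harm.

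**Proposition 4** *Fix $I_{COM}$ and a partition into $S$ blocks. The following are equivalent.*

*(a) The blocks are orthogonal and $S\le17$.*

*(b) Every $S$-cycle algorithm has $r\le r_{EM}$ for every pattern.*

*(c) Multi-cycle ECM has $r\le r_{EM}$ for every pattern.*

*(d) Multi-cycle ECM has $r\le r_{ECM}$ for every pattern.*

*Proof:* Proposition 1 shows that (a) implies (b), and (b) contains (c). With orthogonal blocks $r_{ECM}=r_{EM}$, so (a) also implies (d). If the blocks are not orthogonal, Example 2 contradicts both (c) and (d). If they are orthogonal and $S\ge18$, Example 1 does the same. ∎

## 6 Concluding remarks

SS suggested orthogonalizing the parameters in the complete data model before applying ECME. Proposition 3 shows that this is the right condition. With up to 17 L-steps it guarantees at least the speed of EM, and nothing needs to be known about the missing data. With many L-steps the loss can be proportional to their number. For multi-cycle ECM the worst loss grows only as $(\log S)^2/(2\pi^2)$. For large $S$, removing the missing data from every step thus gives a poorer worst case than keeping them in every step.

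With $A_j=B_{jj}$, (3) is the block Gauss–Seidel iteration. For any positive definite matrix with condition number $\kappa$, Proposition 1 gives $T(r)\le K_S(\kappa-1)$, and Example 1 shows that the constant is sharp for $S\ge18$. Cyclic block minimization of a strictly convex quadratic is therefore always asymptotically at least as fast as gradient descent, with step length the reciprocal of the largest eigenvalue, precisely when there are at most 17 blocks.

The comparisons count iterations and not computing time. They are local, except in models such as Example 1 where the iteration is exactly linear. For $S\ge18$, sharpness was shown in the limit $r_{EM}\to1$, and we have not found the worst rate for each fixed value of $r_{EM}$. Overlapping CM-steps and random orders of the steps are not covered.
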